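# A SHORT PROOF OF THE DENSITY THEOREM FOR WEAK HENIG PROPER SOLUTIONS IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han (J. Nonlinear Var. Anal. 7 (2023), 925–943) proved that the minimal and the weak minimal solution sets of a set optimization problem both equal the closure of the weak Henig proper solution set. His theorem assumes a compact feasible set, a closed convex ordering cone with nonempty interior and a bounded base, and a cone-upper semicontinuous, strictly quasi cone-convexlike objective with cone-compact values. We give a short, self-contained proof by a covering argument, which also shows that the base need not be bounded. We then recover Han's connectedness and arcwise connectedness theorems, under their original hypotheses, without using continuity in the dilation parameter.

**Keywords.** Cone-compactness; Connectedness; Density; Dilating cone; Set optimization.

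## 1. Introduction

In vector optimization, Henig [1] called a point properly efficient if it remains efficient after a suitable enlargement of the ordering cone. A basic question is whether every efficient point is a limit of such points. The classical approach cuts a section of the feasible set with an enlarged cone, chooses an efficient point of that section, and shows that the section shrinks as the enlargement is removed. We refer to [2, 3] for approximating and dilating cones, and to [4] for recent density results.

Huerga, Jiménez, and Novo [5] carried Henig's notion over to set optimization. Han [6, Theorem 4.1] then proved a density theorem for their weak Henig proper solutions along the classical lines. His proof is the only one we know. Most of its work goes into the shrinking of the sections, which rests on four lemmas giving norm estimates for the dilating cones [6, Lemmas 3.2, 3.4, 4.6, and 4.7]. The last two require a bounded base. Han also proved two connectedness theorems [6, Theorems 5.1 and 5.2], using the scalarizing function of [7] and the methods of [8, 9]. For these he first established that the scalarizing function depends continuously on the dilation parameter.

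Our main aim is to prove the density theorem without those four lemmas. If $z$ is a point and $C_\varepsilon$ is a dilation of the ordering cone $C$, then the complement of $z-C_\varepsilon$ is open and stable under addition of $C$. The definitions of $C$-compactness and $C$-upper semicontinuity apply directly to such sets. As a result, the sections shrink simply because $\bigcap_{\varepsilon>0}C_\varepsilon=C$, and this identity holds for every base. Apart from elementary topology, the only result we use without proof is the Hahn–Banach separation theorem.

Our second aim is to shorten the route to the connectedness theorems. The weak Henig proper solution set is a nested union of weak minimal solution sets, so it suffices to work with one cone at a time. The continuity results [6, Theorems 3.1 and 3.2] are therefore not needed, and we do not reprove them.

Section 2 fixes the notation. Section 3 contains two short lemmas, from which Section 4 derives the density theorem. Section 5 treats connectedness and is not needed for density.

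## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces, and let $B_Y$ be the closed unit ball of $Y$. Let $C\subseteq Y$ be a closed, convex, pointed cone with $\operatorname{int}C\ne\emptyset$. We fix a *base* $\bar B$ of $C$, that is, a nonempty convex set with $0\notin\operatorname{cl}\bar B$ and $C=\operatorname{cone}\bar B:=\{tb:t\ge0,\ b\in\bar B\}$. The base may be unbounded. Put
$$\delta=\inf_{b\in\bar B}\|b\|>0,\qquad C_\varepsilon=\operatorname{cl}\operatorname{cone}(\bar B+\varepsilon B_Y)\quad(0\le\varepsilon<\delta).$$
The *Henig dilating cones* $C_\varepsilon$ are closed and convex, they increase with $\varepsilon$, and $C_0=C$.

Given $K\subseteq X$ and $F:X\to2^Y$, we study the problem of minimizing $F$ over $K$. For $x,y\in K$, we abbreviate the lower set relations by
$$y\le_\varepsilon x\iff F(x)\subseteq F(y)+C_\varepsilon,\qquad y\ll_\varepsilon x\iff F(x)\subseteq F(y)+\operatorname{int}C_\varepsilon.$$
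The relation $\le_\varepsilon$ is reflexive and transitive, and $y\ll_\varepsilon x$ implies $y\le_\varepsilon x$. Since $C_\varepsilon+\operatorname{int}C_\varepsilon\subseteq\operatorname{int}C_\varepsilon$,
$$w\le_\varepsilon y\ \text{ and }\ y\ll_\varepsilon x\quad\Longrightarrow\quad w\ll_\varepsilon x.\tag{2.1}$$

**Definition 2.1** ([5, 6]). Let
$$\begin{aligned}
E&=\{x\in K:\ \text{for all }y\in K,\ y\le_0x\Rightarrow x\le_0y\},\\
W_\varepsilon&=\{x\in K:\ \text{for all }y\in K,\ y\ll_\varepsilon x\Rightarrow x\ll_\varepsilon y\},\\
H&=\textstyle\bigcup_{0<\varepsilon<\delta}W_\varepsilon.
\end{aligned}$$
The elements of $E$, $W_0$, and $H$ are the *$l$-minimal*, *weak $l$-minimal*, and *weak $l$-Henig proper* solutions. In [6] these sets are written $E_l(F,K,C)$, $W_l(F,K,C)$, and $H_l(F,K,C)$.

**Definition 2.2** ([10, 11]). A subset of $Y$ is *$C$-compact* if each of its covers by sets $U_\alpha+C$, with $U_\alpha$ open, has a finite subcover. On $K$, the mapping $F$ is

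(i) *$C$-u.s.c.* if, whenever $x\in K$ and $V$ is an open set containing $F(x)$, we have $F(x')\subseteq V+C$ for all $x'\in K$ near $x$;

(ii) *$C$-l.s.c.* if, whenever $x\in K$ and $V$ is an open set meeting $F(x)$, the set $F(x')$ meets $V-C$ for all $x'\in K$ near $x$;

(iii) *$C$-continuous* if both (i) and (ii) hold.

**Definition 2.3** (see [6]). The mapping $F$ is

(i) *strictly quasi $l$-$C$-convexlike* on $K$ if, for all distinct $x_1,x_2\in K$, there are $y\in K$ and $\lambda\in[0,1]$ with
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(y)+\operatorname{int}C;$$

(ii) *naturally quasi $C$-convex* on a convex set $K$ if, for all $x_1,x_2\in K$ and each $y$ in the segment $[x_1,x_2]$, there is $\lambda\in[0,1]$ with
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(y)+C.$$

The following assumption is in force throughout the paper.

**(A)** $K$ is nonempty and compact, and $F$ is $C$-u.s.c. on $K$ with nonempty $C$-compact values.

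Call $V\subseteq Y$ an *upper open set* if $V$ is open and $V+C=V$. Call a family of sets *nested* if it is totally ordered by inclusion. For upper open sets, the definitions of $C$-upper semicontinuity and $C$-compactness give the following two facts at once.

**(P1)** If $V$ is an upper open set, then $\{x\in K:F(x)\subseteq V\}$ is open in $K$.

**(P2)** If $x\in K$ and a nested family of upper open sets covers $F(x)$, then one member of the family contains $F(x)$.

## 3. Minimality with respect to the Henig Dilating Cone

The first lemma records two standard properties of dilating cones (compare [3, 11]).

**Lemma 3.1.** (i) *$\bigcap_{0<\varepsilon<\delta}C_\varepsilon=C$.*

(ii) *There is a continuous linear functional $f$ on $Y$ such that, for every $\varepsilon\in[0,\delta)$, $f\ge0$ on $C_\varepsilon$ and $f>0$ on $\operatorname{int}C_\varepsilon$.*

*Proof.* (i) Let $z=t(b+\varepsilon u)$ with $t\ge0$, $b\in\bar B$, and $u\in B_Y$. Then $\|z\|\ge t(\delta-\varepsilon)$ and $\operatorname{dist}(z,C)\le t\varepsilon$, so
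$$\operatorname{dist}(z,C)\le\frac{\varepsilon}{\delta-\varepsilon}\|z\|.$$
By continuity, this inequality holds for all $z\in C_\varepsilon$. A point of every $C_\varepsilon$ is thus at distance zero from the closed set $C$. The reverse inclusion is clear.

(ii) Separating $\bar B$ from the open ball of radius $\delta$ about $0$, we obtain $f$ with $\|f\|=1$ and $f\ge\delta$ on $\bar B$. Then $f\ge0$ on $\bar B+\varepsilon B_Y$, and hence on $C_\varepsilon$. A nonzero linear functional has no local minimum, so $f>0$ on $\operatorname{int}C_\varepsilon$. □

We keep this $f$ fixed. The next proof is the usual Weierstrass argument for cone-compact sets (compare [10], and [12] for sequential versions).

**Lemma 3.2.** *Assume (A). Let $L\subseteq K$ be nonempty and closed, and let $\varepsilon\in[0,\delta)$. Then $f$ attains its minimum on $F(L)=\bigcup_{x\in L}F(x)$, and there is $x\in L$ such that no $y\in L$ satisfies $y\ll_\varepsilon x$.*

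*Proof.* Let $m=\inf f(F(L))\in[-\infty,\infty)$. If $m$ is not attained, then the nested upper open sets $V_t=\{f>t\}$, $t>m$, cover $F(L)$. By (P1) and (P2), the sets $\{x\in K:F(x)\subseteq V_t\}$ form a nested open cover of the compact set $L$. Hence $F(L)\subseteq V_t$ for some $t>m$, contrary to the definition of $m$.

Choose $x\in L$ and $a\in F(x)$ with $f(a)=m$. If $y\in L$ and $y\ll_\varepsilon x$, then $a-a'\in\operatorname{int}C_\varepsilon$ for some $a'\in F(y)$. This gives $f(a')<m$, which is impossible. □

Taking $L=\{x\}$ shows that $x\ll_\varepsilon x$ never holds. By (2.1), $y\ll_\varepsilon x$ therefore excludes $x\le_\varepsilon y$. It follows that
$$W_\varepsilon=\{x\in K:\text{ no }y\in K\text{ satisfies }y\ll_\varepsilon x\},\tag{3.1}$$
and that
$$E\subseteq W_0,\qquad W_\varepsilon\subseteq W_\eta\quad(0\le\eta\le\varepsilon<\delta).\tag{3.2}$$

## 4. Density of Weak Henig Proper Solutions

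The following is [6, Theorem 4.1] without the boundedness assumption on the base.

**Theorem 4.1.** *Let $\bar B$ be any base of $C$, and let $K$ be nonempty and compact. If $F$ has nonempty $C$-compact values and is $C$-u.s.c. and strictly quasi $l$-$C$-convexlike on $K$, then*
$$W_0=E=\operatorname{cl}H.$$

*Proof.* By (3.1),
$$K\setminus W_0=\bigcup_{y\in K}\{x\in K:F(x)\subseteq F(y)+\operatorname{int}C\},$$
so $W_0$ is closed by (P1). By (3.2), it contains both $E$ and $\operatorname{cl}H$. For the converse inclusions, fix $x_0\in W_0$ and consider the sections
$$Q_\varepsilon=\{x\in K:x\le_\varepsilon x_0\}\qquad(0\le\varepsilon<\delta).$$
They contain $x_0$ and increase with $\varepsilon$.

*Step 1: $Q_0=\{x_0\}$, and hence $x_0\in E$.* Suppose that $x\in Q_0$ and $x\ne x_0$. Definition 2.3(i) gives $y\in K$ and $\lambda\in[0,1]$ such that
$$F(x_0)\subseteq\lambda F(x_0)+(1-\lambda)F(x_0)\subseteq\lambda F(x)+(1-\lambda)F(x_0)+C\subseteq F(y)+\operatorname{int}C.$$
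Thus $y\ll_0x_0$, contradicting (3.1).

*Step 2: each $Q_\varepsilon$ is closed, and $\bigcap_{0<\varepsilon<\delta}Q_\varepsilon=Q_0$.* For $z\in Y$, put
$$V(z,\varepsilon)=Y\setminus(z-C_\varepsilon).$$
This is an upper open set, because $C_\varepsilon$ is closed and $C_\varepsilon+C=C_\varepsilon$. By the definition of $Q_\varepsilon$, for $x\in K$ we have
$$x\notin Q_\varepsilon\iff F(x)\subseteq V(z,\varepsilon)\ \text{ for some }z\in F(x_0).\tag{4.1}$$
Hence $Q_\varepsilon$ is closed by (P1).

Now let $x\in K\setminus Q_0$, and choose $z\in F(x_0)$ with $F(x)\subseteq V(z,0)$. By Lemma 3.1(i), $V(z,0)$ is the union of the nested sets $V(z,\varepsilon)$, $0<\varepsilon<\delta$. By (P2), one of them contains $F(x)$. Then (4.1) gives $x\notin Q_\varepsilon$ for this $\varepsilon$.

*Step 3: $x_0\in\operatorname{cl}H$.* Let $U$ be an open neighborhood of $x_0$. By Steps 1 and 2, the nested compact sets $Q_\varepsilon\setminus U$, $0<\varepsilon<\delta$, have empty intersection. Hence $Q_\varepsilon\subseteq U$ for some $\varepsilon\in(0,\delta)$.

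Lemma 3.2 gives $x\in Q_\varepsilon$ such that no $y\in Q_\varepsilon$ satisfies $y\ll_\varepsilon x$. Any $y\in K$ with $y\ll_\varepsilon x$ would lie in $Q_\varepsilon$ by transitivity, so there is no such $y$ in $K$ either. Therefore $x\in W_\varepsilon\cap U\subseteq H\cap U$. □

**Remark 4.1.** The proof relates to that of [6] as follows.

(i) The use of the sections $Q_\varepsilon$ is taken from [6]. Step 1 is the argument of [6, Lemma 4.3] and [9, Lemma 2.3].

(ii) Step 2 is the simplification. It replaces [6, Lemmas 3.2, 3.4, 4.6, and 4.7] and the sequential argument leading to formula (4.6) of that paper.

(iii) The existence of weak minimal solutions, the characterization (3.1), and the closedness of the sections are derived in [6] from other papers. Here they are proved directly.

The next example is covered by Theorem 4.1, but not by [6, Theorem 4.1] for any choice of base.

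**Example 4.1.** Let $Y=\ell^\infty$, and let $C$ be the cone of nonnegative sequences. It has the interior point $\mathbf 1=(1,1,\dots)$ and the base $\{c\in C:\sum_{n\ge1}2^{-n}c_n=1\}$.

Suppose that some base were bounded in norm by $M$. The functional constructed from it in Lemma 3.1 would satisfy $f(c)\ge(\delta/M)\|c\|$ on $C$. Applying this to the first $n$ unit vectors would give $f(\mathbf 1)\ge n\delta/M$ for every $n$, which is impossible.

Take $K=[0,1]$ and $F(x)=\{g(x)\}$, where $g(x)=((x-1/n)^2)_{n\ge1}$. Then $g$ is continuous, and
$$\tfrac12g(x_1)+\tfrac12g(x_2)=g\big(\tfrac{x_1+x_2}{2}\big)+\tfrac14(x_1-x_2)^2\,\mathbf 1.$$
All hypotheses of Theorem 4.1 therefore hold.

## 5. Connectedness of the Set of Weak Henig Proper Solutions

By (3.2), any two points of $H$ lie in a common $W_\varepsilon$ with $\varepsilon>0$. Thus **$H$ is connected, or arcwise connected, as soon as every such $W_\varepsilon$ is.** As in [9], arcwise connected means that any two points are joined by a continuous path in the set.

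We therefore fix $\varepsilon\in(0,\delta)$ and write $D=C_\varepsilon$. What remains is the known scalarization argument for a single cone [8, 9], which we include in full. Fix $e\in\operatorname{int}C$, and for $v,x\in K$ put
$$\xi(v,x)=\inf\{t\in\mathbb R:F(x)+te\subseteq F(v)+D\}.$$
This is the function of Hernández and Rodríguez-Marín [7]. The properties in the next lemma are known; see [7, 13] and [12, Section 2].

**Lemma 5.1.** *Assume (A). Then $\xi$ is finite, and*
$$F(x)+te\subseteq F(v)+D\iff\xi(v,x)\le t,\tag{5.1}$$
$$F(x)+te\subseteq F(v)+\operatorname{int}D\iff\xi(v,x)<t.\tag{5.2}$$
*If $F$ is $C$-continuous on $K$, then $\xi$ is continuous on $K\times K$.*

*Proof.* Let $T$ be the set whose infimum defines $\xi(v,x)$. Since $e\in D$, the set $T$ contains $[t,\infty)$ whenever it contains $t$. It is bounded below, because $f(e)>0$, $f\ge0$ on $D$, and $f$ is bounded below on $F(v)$ by Lemma 3.2. The nested upper open sets $O_s=F(v)+\operatorname{int}D-se$, $s\in\mathbb R$, cover $Y$. Hence $T\ne\emptyset$ by (P2), and $\xi(v,x)$ is finite.

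If $t\notin T$, then for some $z\in F(x)$,
$$F(v)\subseteq Y\setminus(z+te-D)=\bigcup_{s>t}\big(Y\setminus(z+se-D)\big),$$
where the equality uses the closedness of $D$. By (P2), some $s>t$ is also outside $T$. Thus $T$ contains its infimum, which proves (5.1).

Since $O_t=\bigcup_{s<t}O_s$, (P2) gives the forward implication in (5.2). The converse follows from (5.1) and $e\in\operatorname{int}D$.

Now let $F$ be $C$-continuous, and fix $x\in K$ and $r>0$. Applying (P1) to $F(x)-re+\operatorname{int}D$ gives $\xi(x,x')\le r$ for $x'$ near $x$. By $C$-compactness, finitely many sets $a_i-\frac r2e+\operatorname{int}C$, with $a_i\in F(x)$, cover $F(x)$. By $C$-lower semicontinuity, $F(x')$ meets every $a_i+\frac r2e-\operatorname{int}C$ for $x'$ near $x$. Then $F(x)+re\subseteq F(x')+C$, so $\xi(x',x)\le r$ as well.

Finally, (5.1) gives the triangle inequality $\xi(v,x)\le\xi(v,w)+\xi(w,x)$. Combining it with the two bounds above, at $x$ and at $v$, we get $|\xi(v',x')-\xi(v,x)|\le2r$ for $(v',x')$ near $(v,x)$. □

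For $x\in K$, let $S(x)$ be the set of minimizers of $\xi(\cdot,x)$ on $K$, and let $\mu(x)=\inf_{v\in K}\xi(v,x)$.

**Lemma 5.2.** *Assume (A), and let $F$ be $C$-continuous on $K$. Then every $S(x)$ is nonempty, the graph $\Gamma=\{(x,v)\in K\times K:v\in S(x)\}$ is compact, and $W_\varepsilon=\bigcup_{x\in K}S(x)$. Moreover, for $v_1,v_2\in S(x)$ and $\lambda\in[0,1]$,*
$$F(x)+\mu(x)e\subseteq\lambda F(v_1)+(1-\lambda)F(v_2)+D.\tag{5.3}$$

*Proof.* The first two assertions follow from the continuity of $\xi$ and the compactness of $K$. For $v\in S(x)$, (5.1) gives $F(x)+\mu(x)e\subseteq F(v)+D$. A convex combination of two such inclusions gives (5.3).

If $v\in S(x)$ and $y\ll_\varepsilon v$, then $F(x)+\mu(x)e\subseteq F(y)+\operatorname{int}D$. By (5.2), $\xi(y,x)<\mu(x)$, a contradiction. Thus $S(x)\subseteq W_\varepsilon$. Conversely, if $x\in W_\varepsilon$, then (3.1) and (5.2) give $\xi(y,x)\ge0\ge\xi(x,x)$ for all $y\in K$. Hence $x\in S(x)$. □

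**Theorem 5.1** ([6, Theorem 5.1]). *Suppose that $K$ is a nonempty compact convex set, and that $F$ has nonempty $C$-compact values and is $C$-continuous and naturally quasi $C$-convex on $K$. Then $H$ is connected.*

*Proof.* Let $v_1,v_2\in S(x)$ and $v\in[v_1,v_2]$. Definition 2.3(ii) and (5.3) give $F(x)+\mu(x)e\subseteq F(v)+D$, so $v\in S(x)$. Thus every $S(x)$ is convex.

Suppose that $\Gamma$ is the union of two disjoint nonempty closed sets. Each fiber $\{x\}\times S(x)$ is connected, so it lies in exactly one of them. Their projections to the first factor then split $K$ into two disjoint nonempty compact sets, which is impossible. Hence $\Gamma$ is connected, and so is its second projection $W_\varepsilon$. Since $\varepsilon$ was arbitrary, $H$ is connected. □

**Theorem 5.2** ([6, Theorem 5.2]). *Suppose that $K$ is nonempty, compact, and arcwise connected, and that $F$ has nonempty $C$-compact values and is $C$-continuous and strictly quasi $l$-$C$-convexlike on $K$. Then $H$ is arcwise connected.*

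*Proof.* If $S(x)$ contained two distinct points, Definition 2.3(i) and (5.3) would give $y\in K$ with $F(x)+\mu(x)e\subseteq F(y)+\operatorname{int}D$. Then $\xi(y,x)<\mu(x)$ by (5.2), which is impossible. Thus $S$ is single-valued, and it is continuous because its graph is compact. Therefore $W_\varepsilon=S(K)$ is arcwise connected. Since $\varepsilon$ was arbitrary, so is $H$. □
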